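# Efficient Boosted Generalized Normal Distributions: The Exact Price of an Unknown Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** The boosted Generalized Normal Distribution (*b*GND) of Gürlek, de Véricourt, and Lee forecasts a distribution by fitting its location and scale with trees. Its guarantee is uniform consistency of the fitted scale, which leaves two questions open: i) What happens when the parameters are not constant on a fixed finite partition; and ii) How accurate any estimator can be. We allow a Hölder location of any positive smoothness and a piecewise-constant or Hölder scale. For every non-normal shape $\gamma\ge1$, and outside a discrete set of smoothness values, we determine the asymptotic minimax uniform error of the log-scale, including its constant. A modified boosting algorithm attains it. The unknown location costs nothing if $\gamma\le3/2$. If $\gamma>3/2$, the constant rises in explicit steps as the location becomes rougher. For Hölder scales, the same constant is attained without knowing $\gamma$.

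*Key words:* Distributional Machine Learning, Gradient Boosting, Scale Estimation, Minimax Efficiency, Higher-Order Orthogonality

## 1. Introduction

Wait time announcements, staffing levels, and inventory decisions depend on the spread of a forecast as well as its centre. This has motivated boosting methods that fit the parameters of a distribution as functions of covariates (Duan et al. 2020). Gürlek, de Véricourt, and Lee (2024), henceforth GVL, develop such a method for the Generalized Normal Distribution (GND). They fit the location $\mu(x)$, plug it into the likelihood, and then boost the scale $b(x)$. Their main theorem is that $\|\hat b-b\|_\infty=o_p(1)$.

Two issues remain. First, the theorem requires $\mu$ and $b$ to be exactly constant on a fixed finite partition, with the shape $\gamma$ known. The model is therefore finite-dimensional. Second, consistency does not say how much data a given accuracy requires, and GVL explicitly leave maximal efficiency open. The issues are linked, because variation in $\mu$ that the first stage misses resembles extra noise in the second.

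In this paper, we address both issues for the scale. Let $\mu$ be $\alpha$-Hölder in $p$ covariates. Let $n^{-\rho}$ be, up to logarithms, the rate for estimating $b$ when $\mu$ is known. We show that the minimax uniform error is that of a Gaussian regression problem with noise variance $1/I_k$, where
$$k=\lfloor p\rho/(2\alpha)\rfloor$$
and $I_0\ge I_1\ge\cdots$ are explicit functions of $\gamma$. An oracle who knows $\mu$ has information $I_0=\gamma$, so $I_k/\gamma$ is the fraction of the sample that remains useful. Table 1 reports this fraction. It equals one for every $\alpha>0$ precisely when $\gamma\le3/2$, a range that includes the Laplace distribution.

**Table 1.** Best attainable efficiency $I_k/\gamma$ for a piecewise-constant scale

| Smoothness of $\mu$ | $1\le\gamma\le1.5$ | $\gamma=1.6$ | $\gamma=2$ | $\gamma=3$ | $\gamma=4$ |
|---|---|---|---|---|---|
| $\alpha>p/4$ | 100% | 100% | 100% | 100% | 100% |
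| $p/8<\alpha<p/4$ | 100% | 38% | 0% | 18% | 31% |
| $p/12<\alpha<p/8$ | 100% | 38% | 0% | 18% | 28% |

Recent theory for distributional boosting concerns in-sample convergence (Delong et al. 2026), so the closest statistical results come from variance estimation. Wang et al. (2008) and Shen et al. (2020) find minimax rates for a univariate variance function under a rough mean. For a constant variance, Robins et al. (2008), Dobriban et al. (2026), and Aronow and Lopatto (2026) study multivariate rates. Tong et al. (2013) obtain an efficient estimator when the mean is smooth. These works allow broad classes of errors, over which root-$n$ estimation fails for $\alpha<p/4$. We obtain exact constants on both sides of this threshold within the GND family. To our knowledge, the steps in the constant and the transition at $\gamma=3/2$ are new.

Our methods build on several existing ideas. Projecting a score off higher derivatives of the likelihood is the device of Waterman and Lindsay (1996); see Bonhomme et al. (2026) for a recent account. Mackey et al. (2018) and Jin et al. (2025) show that normality obstructs higher-order orthogonality in the partially linear model. We debias with Taylor expansions in independent estimates, as in Nemirovski (2000) and Koltchinskii and Li (2023), and we undersmooth on separate folds, as in Newey and Robins (2018). The final smoothing weights come from Korostelev (1993); see Bertin (2004) for random designs. Randomizing the mean to obtain lower bounds follows Wang et al. (2008) and Shen et al. (2020). Our contribution is to determine which projections are unavoidable at a given smoothness, and to construct an estimator that pays for no others.

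## 2. Boosted GND with a Rough Location

We observe $n$ i.i.d. copies of $(X,Y)$, where
$$Y=\mu(X)+b(X)W,\qquad W\sim f(y)\propto e^{-|y|^\gamma/\gamma},\qquad\gamma\ge1,$$
and $W$ is independent of $X$. Write $\theta=\log b$. The covariates lie in boxes $B_1,\dots,B_J\subset\mathbb R^p$. Within each box, $\mu$ is $\alpha$-Hölder, and $\theta$ is $s$-Hölder with constant $L\ge0$. Section 3 gives the formal conditions. The case $L=0$ is the piecewise-constant scale of GVL. Put
$$\rho=\begin{cases}1/2,&L=0,\\ s/(2s+p),&L>0,\end{cases}\qquad k=\left\lfloor\frac{p\rho}{2\alpha}\right\rfloor.\tag{1}$$

### 2.1. The Information Left in the Scale Score

The plug-in likelihood targets $\mathbb E|b(x)W+\mu(x)-\hat\mu(x)|^\gamma$, which exceeds $b(x)^\gamma$ by an amount of order $\{\hat\mu(x)-\mu(x)\}^2$. The worst-case mean squared error of any $\hat\mu$ is at least of order $n^{-2\alpha/(2\alpha+p)}$ (Stone 1982). This exceeds $n^{-1/2}$ once $\alpha<p/2$, so we need to modify the gradient used in boosting.

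The score for $\theta$ is $S(y)=|y|^\gamma-1$. Let $H_j=f^{(j)}/f$. Set $k_\gamma=\infty$ if $\gamma$ is an even integer, and otherwise let $k_\gamma$ be the largest integer with $2k_\gamma<\gamma+1/2$.

The distributional derivative $f^{(2j)}$ lies in $L^2(\mathbb R)$ if and only if $j\le k_\gamma$, and in that case $H_0,\dots,H_{2j}\in L^2(f)$. Indeed, $f$ is smooth for even $\gamma$, and its first discontinuous derivative is $f^{(\gamma)}$ for odd $\gamma$. For non-integer $\gamma$ and $i\ge1$, $f^{(i)}(y)$ is asymptotic to a nonzero multiple of $y^{\gamma-i}$ as $y\downarrow0$. In all cases $H_i$ grows at most polynomially. Define
$$I_k=\min_{c}\ \mathbb E\Big\{S(W)-\sum_{j=1}^{k\wedge k_\gamma}c_jH_{2j}(W)\Big\}^2.\tag{2}$$

Let $\mathcal T$ be the space of smooth even functions that are constant outside a compact set. We replace the natural gradient $S/\gamma$ by a function $\psi\in\mathcal T$ satisfying
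$$\mathbb E\psi^{(2j)}(W)=0\quad(j=0,\dots,k),\qquad\mathbb E\,W\psi'(W)=1.\tag{3}$$
The function $\Psi(\Delta,t)=\mathbb E\psi(e^\Delta W+t)$ is smooth, and it is even in $t$. Hence (3) gives, on bounded sets,
$$\Psi(\Delta,t)=\Delta+O(\Delta^2+|\Delta|t^2+t^{2k+2}).\tag{4}$$
Thus $\psi$ responds linearly to a log-scale error $\Delta$, and barely responds to a location error $t$.

### 2.2. Estimation Algorithm

Fix $\eta\in(0,\rho)$ so small that $\alpha(1-\eta)/p>\max\{\eta/3,\rho/(2k+2)\}$, which (1) permits. Set
$$\ell=n^{-(1-\eta)/p},\qquad\delta=n^{-\eta/3},\qquad K=\lceil n^{3\eta/4}\rceil,\qquad q=\lceil2/\eta\rceil.$$
Then, for some $c>0$,
$$\ell^\alpha=o(\delta),\qquad\ell^{\alpha(2k+2)}+\delta^{q+1}=O(n^{-\rho-c}).\tag{5}$$
A *fresh block* consists of $N=\lfloor n/\log n\rfloor$ unused observations. Only a bounded number of blocks will be needed.

**Location trees.** Divide the boxes into *fine leaves* with sides of order $\ell$. On each fine leaf, fit a polynomial of degree $\lceil\alpha\rceil-1$ by least squares to the first $K$ observations of a fresh block that fall in it. For $\alpha\le1$ this is a leaf average. Use zero if there are too few observations or the fit is not unique. Clip the result to the range of possible locations, enlarged by one on each side.

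**Pseudo-residuals.** Given location trees $\hat\mu_0,\dots,\hat\mu_q$ and a current log-scale $\vartheta$, define
$$Z(\vartheta)=\sum_{l=0}^q\frac1{l!}\,\psi^{(l)}\big(e^{-\vartheta}(Y-\hat\mu_0)\big)\prod_{j=1}^le^{-\vartheta}(\hat\mu_0-\hat\mu_j),\tag{6}$$
with all functions evaluated at $X$. For a weight function $w$, write
$$\langle U\rangle_w=\frac{\sum_iw(X_i)U_i}{\sum_iw(X_i)},$$
with $0/0=0$. We write $\langle U\rangle_A$ when $w$ is the indicator of $A$.

**Scale trees.** If $L=0$, both the *coarse leaves* and the *final leaves* are the boxes $B_j$, and the final weights are their indicators.

If $L>0$, the coarse leaves subdivide the boxes with sides of order $n^{-1/(2s+p)}$. The final leaves have sides of order $h/\log n$, where $h=h_n(1/\mathbb E\psi^2)$ is defined in (8). Let $\|\cdot\|$ be the maximum norm, and put
$$\phi(x)=(1-\|x\|^s)_+,\qquad\kappa_1=\int\phi,\qquad\kappa_2=\int\phi^2=\frac{2^{p+1}s^2}{(p+s)(p+2s)}.$$
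The final leaf centred at $x$ has weight $w_x(x')=\phi((x'-x)/h)$, with one modification. In every coordinate in which $x$ is within $h$ of a side of its box, we keep only the half of the weight that points away from that side.

> **Algorithm 1. Fitting the scale**
>
> 1. Fit a location tree $\hat\mu_0$.
> 2. On a fresh block, set $\theta_0=\gamma^{-1}\log\langle|Y-\hat\mu_0(X)|^\gamma\rangle_A$ on each coarse leaf $A$.
> 3. For $m=0,\dots,q-1$, fit new location trees $\hat\mu_1,\dots,\hat\mu_q$. On another fresh block, set $\theta_{m+1}=\theta_m+\langle Z(\theta_m)\rangle_A$ on each coarse leaf $A$.
> 4. Fit new trees $\hat\mu_1,\dots,\hat\mu_q$. Using all remaining observations, set $\hat\theta=\langle\theta_q(X)+Z(\theta_q)\rangle_{w_x}$ on the final leaf centred at $x$.
> 5. Return $\hat b=e^{\hat\theta}$.
>
> Every log-scale estimate is clipped to the range of possible log-scales.

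Step 2 minimizes GVL's likelihood risk over the coarse partition. Step 3 boosts that fit with corrected gradients. Step 4 is one more boosting round when $L=0$, and a weighted refit when $L>0$.

## 3. Statistical Efficiency of *b*GND

Section 3.1 states the main result, and Section 3.2 contains the supporting proofs. We use four assumptions.

**Assumption 1.** *The covariate domain is a union of disjoint bounded axis-parallel boxes $B_1,\dots,B_J$ of positive volume.*

**Assumption 2.** *$P_X$ has a density $\pi$ bounded away from zero and infinity. If $L>0$, then $\pi$ is uniformly continuous on each box.*

**Assumption 3.** *The values of $\mu$ and $\theta$ lie in known compact intervals of positive length. On each box, the derivatives of $\mu$ of order $\lceil\alpha\rceil-1$ are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $M$, where $\alpha,M>0$.*

**Assumption 4.** *On each box, $|\theta(x)-\theta(x')|\le L\|x-x'\|^s$, where $0<s\le1$ and $L\ge0$.*

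**Remark 1.** In GVL's model, both parameters are constant on each box. Our assumptions then hold with $L=0$ and every $\alpha$.

For a fixed design, define
$$\mathcal R_n=\inf_{\tilde b}\ \sup_{\mu,b}\ \mathbb E\|\log\tilde b-\log b\|_\infty,$$
where the infimum is over all estimators and the supremum is over Assumptions 3 and 4. For clipped estimators this loss is within constant factors of $\|\tilde b-b\|_\infty$.

We compare $\mathcal R_n$ with a benchmark $r_n(I)$. When $L=0$, let $N_1,\dots,N_J$ be independent standard normals, and set
$$r_n(I)=\frac1{\sqrt{nI}}\ \mathbb E\max_j\frac{|N_j|}{\sqrt{P_X(B_j)}}.\tag{7}$$
When $L>0$, set
$$r_n(I)=Lh_n(I)^s,\qquad h_n(I)=\left\{\frac{2D\log n}{(2s+p)\kappa_2L^2\,nI}\right\}^{\frac1{2s+p}},\qquad D=\max_{\mathsf F}\frac{d\,2^{p-d}}{\min_{\mathsf F}\pi}.\tag{8}$$
Here $\mathsf F$ ranges over the closed faces of the boxes of dimension $d=1,\dots,p$, and $\pi$ is extended continuously from the box concerned. For the uniform design on the unit cube, $D=2^{p-1}$.

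### 3.1. Minimax risk of $\hat b$

**Proposition 1.** *Let Assumptions 1–4 hold. Let $k$ be as in (1), and let $k_-$ be the largest integer strictly below $p\rho/(2\alpha)$.*

*(i) If $I_k>0$, there are $\psi_n\in\mathcal T$ for which Algorithm 1 satisfies*
$$\sup_{\mu,b}\mathbb E\|\log\hat b-\log b\|_\infty\le(1+o(1))\,r_n(I_k).$$

*(ii) If $I_{k_-}>0$, then $\mathcal R_n\ge(1-o(1))\,r_n(I_{k_-})$. Otherwise $\mathcal R_n/r_n(1)\to\infty$.*

*In particular, if $I_k>0$ and $p\rho/(2\alpha)$ is not an integer between $1$ and $k_\gamma$, then*
$$\mathcal R_n=(1+o(1))\,r_n(I_k).$$

To prove and interpret the result, we first describe $I_k$. Part (c) below shows that the constraints in (3) with $j>k_\gamma$ can be imposed at arbitrarily small cost.

**Lemma 1.** *(a) $I_0=\gamma$. If $\gamma\le3/2$, then $I_k=\gamma$ for all $k$. If $\gamma>3/2$, then*
$$\frac{I_1}\gamma=1-\frac{\gamma(\gamma-1)\,\Gamma(1-1/\gamma)^2}{(3\gamma-4)\,\Gamma(1/\gamma)\,\Gamma(2-3/\gamma)}<1.$$

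*(b) $I_k=0$ if and only if $\gamma=2$ and $k\ge1$. For $\gamma\in\{4,6,\dots\}$, the sequence $I_k$ has infinitely many strict decreases.*

*(c) If $I_k>0$, there are $\psi\in\mathcal T$ satisfying (3) with $\mathbb E\psi^2$ arbitrarily close to $1/I_k$.*

*Proof.* For $r>-1$, the moments $m_r=\mathbb E|W|^r=\gamma^{r/\gamma}\Gamma(\frac{r+1}\gamma)/\Gamma(\frac1\gamma)$ satisfy $m_{r+\gamma}=(r+1)m_r$. Hence $\mathbb ES=0$ and $\mathbb ES^2=\gamma$. If $\gamma\le3/2$, then $k_\gamma=0$. Otherwise $H_2=|y|^{2\gamma-2}-(\gamma-1)|y|^{\gamma-2}$, so
$$\mathbb ESH_2=\gamma(\gamma-1)m_{\gamma-2},\qquad\mathbb EH_2^2=(\gamma-1)(3\gamma-4)m_{2\gamma-4}.$$
Part (a) follows from $I_1=\gamma-(\mathbb ESH_2)^2/\mathbb EH_2^2$.

For (b), $I_k=0$ requires $k\ge1$, $\gamma>3/2$, and $S=\sum_jc_jH_{2j}$. Since $H_{2j}(y)\sim y^{2j(\gamma-1)}$ as $y\to\infty$, the top index satisfies $2j(\gamma-1)=\gamma$. This forces $j=1$ and $\gamma=2$, and in that case $S=H_2$.

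Let $\tilde S$ be the optimal residual in (2). It is even and has mean zero. If $\gamma\ge4$ is even and $I_k=I_{k+1}=\cdots$, then $\tilde S$ is a polynomial orthogonal to every $H_j$. By integration by parts all its derivatives have mean zero. Hence $\tilde S=0$, contradicting $I_k>0$.

For (c), let $\mathcal N$ be the subspace of $\mathcal T$ on which $\mathbb E\psi^{(2j)}=0$ for $j=0,\dots,k$. Suppose that an even $g\in L^2(f)$ is orthogonal to $\mathcal N$. The functional $\psi\mapsto\mathbb Eg\psi$ vanishes on the common kernel of these $k+1$ functionals, so it is a linear combination of them. By evenness,
$$gf=\sum_{j=0}^ka_jf^{(2j)}$$
as distributions. The left side is in $L^2(\mathbb R)$. If $j'$ is the largest index with $a_{j'}\ne0$, Plancherel's theorem gives $f^{(2j')}\in L^2(\mathbb R)$, so $j'\le k_\gamma$. Thus $g$ is spanned by $H_0,H_2,\dots,H_{2(k\wedge k_\gamma)}$, and is orthogonal to $\tilde S$.

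It follows that $\tilde S$ is an $L^2(f)$ limit of functions $\psi_i\in\mathcal N$. Integration by parts gives $\mathbb EW\psi_i'=\mathbb ES\psi_i\to I_k$. Dividing $\psi_i$ by this number proves (c). ∎

*Proof of Proposition 1.* Proposition 3 in Section 3.2.2 bounds the risk of Algorithm 1 by $(1+o(1))r_n(1/\mathbb E\psi^2)$ for every fixed $\psi$ satisfying (3). Take a sequence from Lemma 1(c), and move along it slowly enough that the $o(1)$ term still vanishes. This proves (i).

For (ii), apply Proposition 4 in Section 3.2.3 with the coefficients that attain $I_{k_-}$. If $I_{k_-}=0$, use nearby coefficients instead. These give $\mathcal R_n\ge(1-o(1))r_n(I)$ for arbitrarily small $I>0$. Finally, $I_k=I_{k_-}$ under the last condition in the proposition. ∎

**Remark 2.** If $\mu$ is known, we may subtract it from $Y$. Proposition 3 with $k=0$, and the proof of Proposition 4 with the location held fixed, show that the minimax risk is then $(1+o(1))r_n(\gamma)$. The same two bounds apply in GVL's model. This settles their efficiency question for the scale.

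### 3.2. Supporting results

Constants $c,C>0$ may change between occurrences, and do not depend on $n$, $\mu$, or $b$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(n^{-a})$ for every $a>0$, uniformly in $(\mu,b)$. This property is preserved when polynomially many such events, with uniform bounds, are intersected.

#### 3.2.1. Concentration inequalities.

The expected number of observations from one block in a fine leaf is of order $n^\eta/\log n$. By Chernoff's bound, w.o.p. every fine leaf receives at least $K$. We may therefore analyze the trees obtained by extending each block to an infinite i.i.d. sequence. The first $K$ observations in a leaf are then i.i.d. from the conditional law on that leaf, and the fits on different leaves are independent. Let $\mu^\circ(x)=\mathbb E\hat\mu(x)$ be the common mean of these trees.

**Lemma 2.** *We have $\|\mu^\circ-\mu\|_\infty\le C\ell^\alpha$, and $\|\hat\mu-\mu\|_\infty\le\delta$ w.o.p.*

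*Proof.* Rescale a leaf to the unit cube. By Assumption 2, the population Gram matrix of the monomials has eigenvalues bounded away from zero. By Hoeffding's inequality, so does the empirical Gram matrix w.o.p.

On this event, which depends only on the covariates, the unclipped fit reproduces polynomials and has weights bounded by $C/K$. Its conditional mean is therefore within $C\ell^\alpha$ of $\mu$. Since $W$ is subexponential, Bernstein's inequality for the finitely many coefficients bounds its random part by $CK^{-1/2}\log n=o(\delta)$ w.o.p. This proves the second claim.

It also shows that clipping is inactive w.o.p. The clipped fit is bounded, and the unclipped fit has bounded second moment on the Gram event. By Cauchy–Schwarz, the exceptional events change the mean by less than any power of $n$. This proves the first claim. ∎

The next result shows that (6) effectively replaces the location error by the much smaller bias $\mu-\mu^\circ$.

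**Proposition 2.** *Fix $\psi\in\mathcal T$, not necessarily satisfying (3). Fix $\hat\mu_0$ and $\vartheta$ with $\|\hat\mu_0-\mu\|_\infty\le\delta$ and $\|\Delta\|_\infty\le C\delta$, where $\Delta=\theta-\vartheta$. Let $0\le w\le1$ have mass $\bar w=\int w\,dP_X\ge cn^{2\rho-1}$. Compute (6) from new trees $\hat\mu_1,\dots,\hat\mu_q$ and $n'\ge N$ new observations. Then, with $t=e^{-\vartheta}(\mu-\mu^\circ)$, w.o.p.*
$$\langle Z\rangle_w=\langle\Psi(\Delta(X),t(X))\rangle_w+\langle\psi(W)-\mathbb E\psi\rangle_w+O(n^{-\rho-c}).\tag{9}$$

*Proof.* Put $t_0=e^{-\vartheta}(\mu-\hat\mu_0)$ and $d_j=e^{-\vartheta}(\hat\mu_0-\hat\mu_j)$. Conditional on the trees and on $X=x$, the mean of $Z$ is
$$z(x)=\sum_{l=0}^q\frac1{l!}\,\partial_t^l\Psi(\Delta,t_0)\prod_{j=1}^ld_j.$$
The $d_j$ are independent with mean $t-t_0$. Thus the expectation $\bar z$ of $z$ over the trees is a Taylor polynomial, and
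$$\bar z=\Psi(\Delta,t)+O(\delta^{q+1}).\tag{10}$$

By Chernoff's bound and Lemma 2, w.o.p.
$$\sum_iw(X_i)\ge n'\bar w/2\ge cn^{2\rho}/\log n,\qquad\max_j\|d_j\|_\infty\le C\delta.$$
The derivatives of $\psi$ and the function $y\psi'(y)$ are bounded. On this event we therefore have $|Z-\psi(W)|\le C\delta$ and $|z-\bar z|\le C\delta$. Three errors remain to be controlled.

First, the variables $Z_i-z(X_i)-\psi(W_i)+\mathbb E\psi$ are independent and centred given the trees and covariates, and are bounded by $C\delta$. By Hoeffding's inequality, their weighted average is $O(\delta n^{-\rho}\log^2n)$ w.o.p.

Second, Bernstein's inequality conditional on the trees gives, w.o.p.,
$$\Big|\sum_iw(X_i)(z-\bar z)(X_i)-n'\int w(z-\bar z)\,dP_X\Big|\le C\delta\sqrt{n'\bar w}\,\log n.$$
After normalization this is also $O(\delta n^{-\rho}\log^2n)$.

Third, write $\int w(z-\bar z)\,dP_X=\sum_AU_A$, where $U_A$ is the integral over the fine leaf $A$. The $U_A$ are independent, centred, and bounded by $C\ell^p$. The $l=0$ term of $z$ is nonrandom, and evenness gives $\partial_t\Psi(\Delta,t_0)=O(\delta)$. Since $\mathbb Ed_j^2\le C\delta^2$, we obtain $\operatorname{Var}z(x)\le C\delta^4$. Hence
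$$\sum_A\mathbb EU_A^2\le C\delta^4\sum_A\Big(\int_Aw\,dP_X\Big)^2\le C\delta^4\ell^p\bar w.$$
Using $\ell^p/\bar w\le Cn^{\eta-2\rho}$, Bernstein's inequality yields, w.o.p.,
$$\bar w^{-1}\Big|\sum_AU_A\Big|\le C\big(n^{-\rho-\eta/6}\log n+n^{\eta-2\rho}\log^2n\big).$$
Since $\eta<\rho$, all three errors are $O(n^{-\rho-c})$. Combining them with (5) and (10) proves (9). ∎

#### 3.2.2. Convergence of the boosting iterates.

**Proposition 3.** *If $\psi\in\mathcal T$ satisfies (3) and $V=\mathbb E\psi^2$, then Algorithm 1 has $\sup_{\mu,b}\mathbb E\|\hat\theta-\theta\|_\infty\le(1+o(1))r_n(1/V)$.*

*Proof.* Each coarse leaf has mass of order $n^{2\rho-1}$, and $\theta$ varies by $O(n^{-\rho})$ on it. By Lemma 2 and Minkowski's inequality, w.o.p.
$$\big|\langle|Y-\hat\mu_0|^\gamma\rangle_A^{1/\gamma}-\langle b^\gamma|W|^\gamma\rangle_A^{1/\gamma}\big|\le\delta.$$
All moments of $W$ are finite and $\eta/3<\rho$. Moment bounds for independent sums therefore give $\langle|W|^\gamma\rangle_A=1+O(\delta)$ w.o.p. Hence $\|\theta_0-\theta\|_\infty\le C\delta$ w.o.p.

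Now apply Proposition 2 conditionally on the earlier blocks. By (4), (5), and Lemma 2, w.o.p.
$$\langle\theta_m(X)+Z(\theta_m)\rangle_w=\langle\theta(X)+\psi(W)\rangle_w+O\big(\delta\|\theta_m-\theta\|_\infty+n^{-\rho-c}\big).$$
Hoeffding's inequality on the coarse leaves then gives, inductively,
$$\|\theta_{m+1}-\theta\|_\infty\le C\delta\|\theta_m-\theta\|_\infty+Cn^{-\rho}\log^2n.$$
Clipping can only reduce these errors. Thus $\|\theta_q-\theta\|_\infty=O(n^{-\rho}\log^2n)$. Before the last clipping, we therefore have w.o.p. at every final centre
$$\hat\theta(x)=\langle\theta(X)\rangle_{w_x}+\langle\psi(W)\rangle_{w_x}+O(n^{-\rho-c}).\tag{11}$$
The last round uses $n(1-o(1))$ observations. Since the loss is bounded, the exceptional events contribute negligibly to the risk.

*The case $L=0$.* The first term in (11) equals $\theta(x)$. The variables $\sqrt n\langle\psi(W)\rangle_{B_j}$ converge jointly to independent centred normals with variances $V/P_X(B_j)$. Their second moments are bounded, and their law does not depend on $(\mu,b)$. The claim follows from (7).

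*The case $L>0$.* Suppose $w_x$ is halved in $p-d$ coordinates. Then $x$ is within $h$ of a $d$-dimensional face, and there are $O(h^{-d}\log^pn)$ such centres. By Bernstein's inequality, w.o.p. and uniformly in $x$,
$$\sum_iw_x(X_i)^a=(1+o(1))\,nh^p\,2^{d-p}\pi(x)\kappa_a,\qquad a=1,2.$$
On the support of $w_x$ we have $|\theta(x')-\theta(x)|\le Lh^s\{1-w_x(x')\}$. Hence
$$|\langle\theta(X)\rangle_{w_x}-\theta(x)|\le Lh^s\{1-\kappa_2/\kappa_1+o(1)\}.\tag{12}$$

By (8), the conditional variance of $\langle\psi(W)\rangle_{w_x}$ is
$$(1+o(1))\Big(\frac{Lh^s\kappa_2}{\kappa_1}\Big)^2\frac{2^{p-d}}{2D\pi(x)\log(1/h)}.$$
Its summands are $O(1/(nh^p))$. For $d\ge1$, the definition of $D$ gives $2^{p-d}/\{D\pi(x)\}\le(1+o(1))/d$. For fixed $y>0$, Bernstein's inequality thus yields
$$P\big(|\langle\psi(W)\rangle_{w_x}|>yLh^s\kappa_2/\kappa_1\ \big|\ \text{covariates}\big)\le2h^{y^2d(1-o(1))}.$$
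For $d=0$ the bound is $2h^{cy^2}$. The union bound over centres is $o(1)$ for every $y>1$, and $O(1/n)$ for a large enough fixed $y$. The expected maximum of the noise term is therefore at most $(1+o(1))Lh^s\kappa_2/\kappa_1$. Adding (12), and the $o(h^s)$ variation of $\theta$ on a final leaf, gives $(1+o(1))Lh^s$. ∎

#### 3.2.3. Lower bounds.

Let $j_*=k_-\wedge k_\gamma$. Fix any coefficients $c_j$ for which
$$\tilde S=S-\sum_{j=1}^{j_*}c_jH_{2j}\qquad\text{has}\qquad I=\mathbb E\tilde S^2>0.$$
We construct a prior on $\mu$ that depends on $\theta$ and turns the score $S$ into $\tilde S$. After an affine change of $Y$, we may assume that zero is interior to the ranges of both $\mu$ and $\theta$.

Choose $\alpha/p<a_1<a_2$ with $2j_*a_2<\rho$, and put
$$\lambda=n^{-a_1/\alpha},\qquad\tau=n^{-a_2},\qquad u_n=n^{-\rho}\log n.$$
Divide the boxes into *cells* $A$ with centres $x_A$ and sides of order $\lambda$. Note that $n\lambda^p\to0$. Let $\varphi_A$ be a smooth $[0,1]$-valued function supported inside $A$, equal to one outside a boundary layer of width $\lambda/\log n$, and with $i$-th derivatives $O((\log n/\lambda)^i)$. If all $|t_A|\le\tau$, then
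$$\mu=\sum_At_A\varphi_A$$
has Hölder constant $O(\tau(\log n/\lambda)^\alpha)=o(1)$. It therefore satisfies Assumption 3 for large $n$.

Let $\omega$ be a smooth probability density supported in $(-1,1)$, and let $\omega_\tau(t)=\omega(t/\tau)/\tau$. For $|u|\le u_n$, define
$$G_u(t)=\frac1{2\tau}-u\sum_{j=1}^{j_*}c_j\omega_\tau^{(2j)}(t),\qquad|t|\le\tau.$$
Since $u_n\tau^{-2j_*}\to0$, this is a probability density with $G_u\ge1/(4\tau)$ for large $n$. Given $\theta$, draw the $t_A$ independently from $G_{\theta(x_A)}$. Conditional on the covariates and $\theta$, responses in different cells are then independent.

Call a cell *regular* if it holds exactly one observation and $\varphi_A=1$ at that observation. Call the other occupied cells *irregular*. Let $\nu_A$ be the number of observations in $A$. For any fixed $a\ge1$,
$$\mathbb E\big[\nu_A^a\,1\{A\text{ irregular}\}\big]\le C\{(n\lambda^p)^2+n\lambda^p/\log n\}=o(n\lambda^p).\tag{13}$$

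**Lemma 3.** *Suppose $\theta=ug$ on a cell with $\nu\ge1$ observations, where $0\le g\le1$ and $|u|\le u_n$. Let $\xi_u^2$ be the joint density of its responses given the covariates, with $\xi_u>0$.*

*(a) $\|\partial_u\xi_u\|_2^2\le C\nu^{4j_*+1}$.*

*(b) Take any sequence of regular cells along which $g(X_1)$ and $g(x_A)$ tend to $g_*$ as $n\to\infty$. Uniformly in $|u|\le u_n$, we have $\xi_u\to\sqrt f$ and $\partial_u\xi_u\to\frac12g_*\tilde S\sqrt f$, both in $L^2(\mathbb R)$ and at every $y\neq0$.*

*By integration in $u$, the claims about $\partial_u\xi_u$ also hold for the difference quotients $(\xi_u-\xi_{u'})/(u-u')$.*

*Proof.* Write $g_i=g(X_i)$ and $G=G_{ug(x_A)}$. Then $\xi_u^2=\int FG\,dt$, where
$$F(y,t)=\prod_{i=1}^\nu e^{-ug_i}f(W_i),\qquad W_i=e^{-ug_i}\{y_i-t\varphi_A(X_i)\}.$$
Since $j_*\le k_\gamma$, we may integrate by parts $2j$ times in $t$ for each $j\le j_*$. This gives $\partial_u\xi_u^2=\int\Xi FG\,dt$, where
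$$\Xi=\sum_ig_iS(W_i)-g(x_A)\frac{\omega_\tau}G\sum_{j=1}^{j_*}c_j\frac{\partial_t^{2j}F}F.$$
By Cauchy–Schwarz,
$$4(\partial_u\xi_u)^2\le\int\Xi^2FG\,dt.\tag{14}$$
The ratio $\omega_\tau/G$ is bounded. By Leibniz's rule, $\partial_t^{2j}F/F$ is a sum of $\nu^{2j}$ terms. Each is a bounded multiple of a product of at most $2j$ factors $H_a(W_i)$, with $a\le2j$ and distinct $i$. Under $F(\cdot,t)$ the $W_i$ are i.i.d. from $f$, so each term has bounded $L^2$ norm. Integrating (14) over $y$ proves (a).

For (b), take any sequence of admissible $u$. Since $f$ is smooth away from zero and $\tau\to0$, at each $y\ne0$ we have
$$\xi_u^2\to f,\qquad\partial_u\xi_u^2\to g_*\Big(Sf-\sum_jc_jf^{(2j)}\Big)=g_*\tilde Sf.$$
Scheffé's lemma gives $\xi_u\to\sqrt f$ in $L^2$. The right side of (14) is at most
$$\int e^{-ug_1}\Upsilon\big(e^{-ug_1}(y-t)\big)G(t)\,dt,\qquad\Upsilon=C\Big(S^2+\sum_{j=1}^{j_*}H_{2j}^2\Big)f.$$
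This majorant tends to $\Upsilon(y)$ for $y\ne0$, and its integral always equals $\int\Upsilon<\infty$. The generalized dominated convergence theorem completes the proof. ∎

**Proposition 4.** *$\mathcal R_n\ge(1-o(1))\,r_n(I)$.*

*Proof for $L=0$.* Set $\theta=v_j/\sqrt n$ on $B_j$, and let $P_{n,v}$ be the law of the data averaged over the prior on $\mu$. Apply Lemma 3 with $g=1$. By (13), the irregular cells contribute $o_p(1)$ to the conditional squared Hellinger distance between $P_{n,v}$ and $P_{n,0}$. They therefore contribute $o_p(1)$ to the log-likelihood ratio.

The regular cells in $B_j$ hold $nP_X(B_j)+o_p(n)$ responses, which are conditionally i.i.d. Put
$$u=v_j/\sqrt n,\qquad T=2\,\partial_u\xi_u|_{u=0}/\xi_0,\qquad R=2(\xi_u/\xi_0-1).$$
Under $\xi_0^2$, the variable $T$ has mean zero. Lemma 3(b) shows that $\mathbb ET^2\to I$, that $T^2$ is uniformly integrable, and that
$$n\,\mathbb E(R-uT)^2\to0,\qquad n\,\mathbb ER=-n\|\xi_u-\xi_0\|_2^2\to-v_j^2I/4.$$
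Write $\Sigma_j=IP_X(B_j)$. Summing over the regular cells in $B_j$, we obtain
$$\sum R_i=u\sum T_i-\tfrac14v_j^2\Sigma_j+o_p(1),\qquad\sum R_i^2\to_pv_j^2\Sigma_j,\qquad\max|R_i|\to_p0.$$
Since $2\log(1+R/2)=R-R^2/4+o(R^2)$, Lindeberg's theorem gives
$$\log\frac{dP_{n,v}}{dP_{n,0}}=v'\zeta_n-\tfrac12v'\Sigma v+o_p(1),\qquad\zeta_n\Rightarrow N(0,\Sigma),$$
where $\Sigma=\operatorname{diag}(\Sigma_j)$.

Under such an expansion, the local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5) states that all estimators $\hat v_n$ satisfy
$$\sup_{\mathcal V\text{ finite}}\ \liminf_n\ \max_{v\in\mathcal V}\mathbb E_{n,v}\|\hat v_n-v\|\ge\mathbb E\|N(0,\Sigma^{-1})\|.$$
The right side equals $\sqrt n\,r_n(I)$. The claim follows because the maximum risk is at least any average risk.

*Proof for $L>0$.* Fix $\varsigma\in(0,1)$, and set $h=(1-\varsigma)h_n(I)$ and $u=Lh^s$. Let the $d$-dimensional face $\mathsf F$ of a box $B$ attain $D$, and let $x_*$ minimize $\pi$ on $\mathsf F$. Take a neighbourhood of $x_*$ on which $\pi\le\pi(x_*)/(1-\varsigma)$. Well inside it, choose at least $ch^{-d}$ points $x_l\in\mathsf F$ that are pairwise at least $(2+2^{1/s})h$ apart. Define
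$$g_l(x)=\phi((x-x_l)/h)1_B(x),\qquad\theta=u\sum_l\sigma_lg_l,$$
with independent uniform signs $\sigma_l$. Each $ug_l$ is $s$-Hölder on $B$ with constant $L$, and the supports are at least $2^{1/s}h$ apart. Hence Assumption 4 holds.

Condition on the covariates. Since $\lambda=o(h)$, each cell meets at most one support, and $g_l$ varies by $o(1)$ on a cell. Let $p_{l,\pm}$ be the density, under $\sigma_l=\pm1$, of the responses in cells that meet the $l$-th support. The Bayes error for this sign is $e_l=\frac12\int\min(p_{l,+},p_{l,-})$. An estimator with uniform error below $u$ determines every sign, so by independence
$$P\big(\|\tilde\theta-\theta\|_\infty<u\ \big|\ \text{covariates}\big)\le\prod_l(1-e_l).\tag{15}$$

To bound $e_l$, let $\mathcal A=\int\sqrt{p_{l,+}p_{l,-}}$. Let $Q$ have density $\sqrt{p_{l,+}p_{l,-}}/\mathcal A$, and put $\Lambda=\log(p_{l,+}/p_{l,-})$. Jensen's inequality gives
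$$2e_l=\mathcal A\,\mathbb E_Qe^{-|\Lambda|/2}\ge\mathcal A\,e^{-\mathbb E_Q|\Lambda|/2}.\tag{16}$$
We estimate both factors, uniformly in $l$.

For each relevant cell let $\mathsf h_A^2=\|\xi_u-\xi_{-u}\|_2^2$. By Lemma 3(b) and a subsequence argument, $\mathsf h_A^2=u^2\{Ig_l(X_1)^2+o(1)\}$ uniformly over regular cells. By Lemma 3(a) and (13), the irregular cells contribute a total of $o_p(u^2nh^p)=o_p(\log n)$. Also $\max_A\mathsf h_A^2=o_p(1)$, since $\max_A\nu_A\le\log n$ with probability tending to one. Using $\mathcal A=\prod_A(1-\mathsf h_A^2/2)$, $\int g_l^2\,dx\le2^{d-p}h^p\kappa_2$, and (8), we obtain
$$-\log\mathcal A=\tfrac12u^2In\int g_l^2\,dP_X+o_p(\log n)\le\{(1-\varsigma)^{2s+p-1}+o_p(1)\}\,d\log(1/h).\tag{17}$$

Under $Q$, the variable $\Lambda$ is a sum of independent terms $\Lambda_A=2\log(\xi_u/\xi_{-u})$. For $x,y>0$,
$$xy\log^2(x/y)\le(x-y)^2,\qquad|2xy\log(x/y)-x^2+y^2|\le C\frac{|x-y|^3}{x+y}.$$
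Both inequalities follow by homogeneity after setting $x=e^z$ and $y=e^{-z}$. Since $\int\xi_u^2=\int\xi_{-u}^2$, they imply, when $\mathsf h_A^2\le1$,
$$\mathbb E_Q\Lambda_A^2\le C\mathsf h_A^2,\qquad|\mathbb E_Q\Lambda_A|\le C\int(\xi_u-\xi_{-u})^2\frac{|\xi_u-\xi_{-u}|}{\xi_u+\xi_{-u}}.$$
The last integral is at most $\mathsf h_A^2$. On regular cells it is uniformly $o(u^2)$. Indeed, along the sequences in Lemma 3(b), the first factor divided by $u^2$ converges in $L^1$, while the second is bounded by one and vanishes pointwise. Hence
$$\mathbb E_Q|\Lambda|\le\sum_A|\mathbb E_Q\Lambda_A|+\Big(\sum_A\mathbb E_Q\Lambda_A^2\Big)^{1/2}=o_p(\log n).$$

By (16) and (17), there is $c>0$ such that $P(e_l\ge h^{d-c})\to1$ uniformly in $l$. By Markov's inequality, at least half of the $e_l$ satisfy this bound with probability tending to one. Thus $\sum_le_l\to_p\infty$, and the right side of (15) tends to zero in probability. We conclude that $\mathcal R_n\ge(1-o(1))(1-\varsigma)^sr_n(I)$. Let $\varsigma\downarrow0$. ∎

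## 4. Fitting *b*GND When the Shape Is Unknown

GVL take $\gamma$ from domain knowledge. When the scale is nonparametric, this knowledge can be dropped at no asymptotic cost.

**Proposition 5.** *Let Assumptions 1–4 hold with $L>0$. There is one sequence of estimators, not depending on $\gamma$, that satisfies the bound in Proposition 1(i) for every $\gamma\ge1$ with $I_k(\gamma)>0$.*

*Proof.* First let $\gamma$ range over a compact set $\mathcal G$ on which $I_k>0$. Consider the following functionals on $\mathcal T$:
$$\Lambda_j\psi=\mathbb E_\gamma\psi^{(2j)}\quad(0\le j\le k),\qquad\Lambda_{\rm sc}\psi=\mathbb E_\gamma W\psi'=\mathbb E_\gamma S\psi,\qquad\Lambda_{\rm sh}\psi=\partial_\gamma\mathbb E_\gamma\psi.$$
They are linearly independent. On $y>0$ they are represented, against $f$, by $H_{2j}$, $S$, and $\partial_\gamma\log f$. Only the last contains $y^\gamma\log y$, while the others are finite sums of powers. So $\Lambda_{\rm sh}$ has coefficient zero in any vanishing combination. Testing against a solution of (3) then removes $\Lambda_{\rm sc}$, and taking Fourier transforms removes the $\Lambda_j$.

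Take increasing finite-dimensional spaces $\mathcal T_i$ whose union is dense in $\mathcal T$ for the norm $\sum_{a\le2k}\|\psi^{(a)}\|_\infty$. The functionals are continuous in this norm and in $\gamma$. By compactness, for large $i$ they are independent on $\mathcal T_i$ throughout $\mathcal G$. Fix such an $i$. For each $\gamma'\in\mathcal G$, minimize the second moment under shape $\gamma'$ over $\mathcal T_i$, subject to $\Lambda_0=\dots=\Lambda_k=0$ and one of the following constraints:

- $\Lambda_{\rm sc}=1$, giving $\psi_{\gamma'}$;
- $(\Lambda_{\rm sc},\Lambda_{\rm sh})=(1,0)$, giving $\psi^{\rm sc}_{\gamma'}$;
- $(\Lambda_{\rm sc},\Lambda_{\rm sh})=(0,1)$, giving $\psi^{\rm sh}_{\gamma'}$.

These solutions are continuous in $\gamma'$. Hence the bounds of Sections 3.2.1 and 3.2.2 hold with constants uniform over $\gamma,\gamma'\in\mathcal G$. Moreover,
$$V_i(\gamma):=\mathbb E_\gamma\psi_\gamma^2\quad\text{satisfies}\quad\limsup_{i\to\infty}V_i(\gamma)\le1/I_k(\gamma).\tag{18}$$
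To see this, approximate a function from Lemma 1(c), and restore the constraints with a vanishing correction from one fixed $\mathcal T_{i_0}$.

For any of the three solutions at $\gamma'$, put $e=\gamma-\gamma'$. Taylor's theorem replaces (4) by
$$\mathbb E_\gamma\psi(\exp(\Delta)W+t)=\Delta\Lambda_{\rm sc}\psi+e\Lambda_{\rm sh}\psi+O\{(|\Delta|+|e|)(|\Delta|+|e|+t^2)+t^{2k+2}\},\tag{19}$$
where the functionals are evaluated at $\gamma'$.

We initialize on a fresh block with the residuals $R=Y-\hat\mu_0(X)$. As in Proposition 3, on one fixed coarse leaf $A$, w.o.p.
$$\frac{\langle|R|\rangle_A^2}{\langle R^2\rangle_A}=\frac{\Gamma(2/\gamma)^2}{\Gamma(1/\gamma)\Gamma(3/\gamma)}+O(\delta).$$
By the digamma series, the logarithmic derivative of the gamma ratio in $x=1/\gamma$ is
$$-\sum_{j\ge1}\frac{2jx}{(j+x)(j+2x)(j+3x)}<0.$$
The best match $\gamma_0\in\mathcal G$ therefore has error $O(\delta)$. So does $\theta_0=\log(\langle|R|\rangle_A/\mathbb E_{\gamma_0}|W|)$, computed on every coarse leaf.

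Now run Step 3 of Algorithm 1 for $q+1$ rounds, using $\psi^{\rm sc}_{\gamma_m}$ in round $m$. In each round, also average the pseudo-residuals (6) for $\psi^{\rm sh}_{\gamma_m}$ over the whole block. Add this average to $\gamma_m$, and let $\gamma_{m+1}$ be a nearest point of $\mathcal G$. The projection at most doubles the error.

Let $E_m=\|\theta_m-\theta\|_\infty+|\gamma_m-\gamma|$. Proposition 2 and (19) give, w.o.p.,
$$E_{m+1}\le C\delta E_m+Cn^{-\rho}\log^2n,\qquad|\gamma_{m+1}-\gamma|\le C\big(\delta E_m+N^{-1/2}\log n+n^{-\rho-c}\big).$$
Since $\rho<1/2$, we obtain $E_{q+1}=O(n^{-\rho}\log^2n)$ and $|\hat\gamma-\gamma|=O(n^{-\rho-c})$ for $\hat\gamma=\gamma_{q+1}$.

Finally, run Step 4 from $\theta_{q+1}$, with $\psi_{\hat\gamma}$ and $h=h_n(1/V_i(\hat\gamma))$. Conditional on the earlier blocks, (9) and (19) yield (11) with noise $\psi_{\hat\gamma}(W)-\mathbb E_\gamma\psi_{\hat\gamma}$. Its variance is $V_i(\gamma)+o(1)$. The proof of Proposition 3 then bounds the risk by $(1+o(1))r_n(1/V_i(\gamma))$, uniformly over $\mathcal G$.

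By Lemma 1(b), the set $\{\gamma:I_k(\gamma)>0\}$ is an increasing union of compact sets. Let $\mathcal G$ run through these sets and let $i\to\infty$, both slowly enough in $n$. The claim follows from (18). ∎

## 5. Discussion

We have replaced the consistency guarantee for the *b*GND scale by an exact minimax risk, and removed the requirement that the parameters be piecewise constant. The result shows what is lost when the location varies on a finer scale than the spacing of the data. Nothing is lost for $\gamma\le3/2$. For larger non-normal shapes, the loss is an explicit fraction of the sample, and it changes only when $\alpha$ crosses one of the values $p\rho/(2j)$.

Two cases are left incomplete. When $p\rho/(2\alpha)$ is an integer $j\le k_\gamma$, we only place the risk between those of the two adjacent steps. When $\gamma=2$ and $\alpha<p\rho/2$, we show that the oracle rate is unattainable, but do not identify the slower rate.

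Our guarantees concern Algorithm 1, which changes GVL's gradients and uses prespecified splits. It takes the smoothness parameters and parameter ranges as given, together with the design constant $D$ when $L>0$. The results are asymptotic and rely on the GND model being correct. Whether greedy trees with data-driven tuning can attain the same constants remains open.
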